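# The exact range of penalty exponents for which regularized regression is rate optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider least-square regression in a reproducing kernel Hilbert space with the penalty $\lambda\|f\|_K^q$. For bounded outputs and $q\ge1$, the known learning rates do not involve $q$. We find where this independence ends. When the logarithm of the covering number is $O(\eta^{-2p})$ and the outputs have $r\ge2$ conditional moments, we prove upper and lower bounds with the same exponent for every $q>0$. The minimax exponent is guaranteed exactly when $q$ is at least an explicit threshold, which equals $2$ for $r=2$ and $2p/(1+p)$ for $r\ge4$. Below $2p/(1+p)$, even choosing $\lambda$ with knowledge of the regression function does not restore it.

**Keywords:** learning theory; penalty exponent; covering number; heavy-tailed noise; lower bound

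**AMS Subject Classifications:** 68T05; 62G08; 62J02

## 1. Introduction

This paper concerns the algorithm

$$f_{\mathbf z,q}\in\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda\|f\|_K^q\Big\},\qquad q>0.\tag{1}$$

We ask for which $q$ its learning rate is independent of $q$, and what the rate is for the remaining $q$.

Let $p$ describe the capacity of $\mathcal H_K$ and $\beta$ its approximation ability, as in Section 2. The benchmark is the minimax rate $m^{-\beta/(\beta+p)}$, and the case $q=2$ has a large literature [2,6,8,15]. In 2000, van de Geer [14, Chapter 10] bounded the empirical-norm error under sub-Gaussian noise when $q>2p/(1+p)$. In 2009, Steinwart et al. [12] obtained the minimax rate for every $q\ge1$, assuming bounded outputs and an embedding inequality. In 2010, Mendelson and Neeman [10] obtained it, up to logarithms, with a penalty of order $\|f\|_K^{2p/(1+p)}$, assuming bounded outputs and eigenfunctions. In 2011, Zhang, Cao and Xu [16] used covering numbers to bound the expected error of the projected estimator, again with a rate free of $q\ge1$. For heavy-tailed noise, Han and Wellner [7] studied least squares over a fixed class in 2019. In 2025, Mollenhauer et al. [11] showed that the quadratic penalty keeps its optimal rate under three moments.

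These works give sufficient conditions on $q$. To our knowledge, no lower bound separating two values of $q$ was known. We determine the worst-case exponent of (1), with the best deterministic $\lambda=\lambda(m)$, for all $q>0$ and all moment orders $r\in[2,\infty]$. With $v=p(2/q-1)$, the extreme cases are as follows.

| Outputs | Minimax exponent if and only if | Rate otherwise |
|---|---|---|
| bounded, or $r\ge4$ | $q\ge 2p/(1+p)$ | $m^{-1/(p/\beta+v)}$ |
| $r=2$ | $q\ge2$ | $m^{-1/(p/\beta+v+\max\{1,v\})+o(1)}$ |

Thus the Mendelson–Neeman exponent and the classical exponent $2$ are the two ends of one threshold curve.

The two losses have different causes. For $q<2p/(1+p)$, the regularization path jumps over all good estimators. Under heavy tails and for $q<2$, one large output inflates the norm of the solution and so weakens its effective regularization. This second loss occurs even for $q=1$ and some Sobolev kernels, but it can be removed by validation. We also improve the rate $m^{-\beta}$ of [16] to $(\log m)^s/m$ under weaker hypotheses.

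Section 2 sets up the problem, and Section 3 decomposes the error. Sections 4 and 5 contain the upper and lower bounds. Section 6 summarizes the results.

## 2. The regularized learning problem

Let $K$ be a Mercer kernel on a compact metric space $X$, with reproducing kernel Hilbert space $\mathcal H_K$ and balls $B_R=\{\|f\|_K\le R\}$. The sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ is drawn independently from a distribution $\rho$ with marginal $\rho_X$ and regression function $f_\rho$. Put $\xi_i=y_i-f_\rho(x_i)$.

We write $\|\cdot\|_\rho$ for the norm of $L^2(\rho_X)$ and $|\cdot|$ for the Euclidean norm. The empirical inner product $\langle f,g\rangle_m=\frac1m\sum_if(x_i)g(x_i)$ and its norm $\|\cdot\|_m$ are also applied to vectors in $\mathbb R^m$.

**Definition 1.** Fix $0<\beta\le1$. For $2\le r<\infty$, the class $\mathcal P_r$ consists of all $\rho$ such that $\mathbf E(|y|^r\mid x)\le1$ almost surely and

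$$\mathcal D_2(\mu):=\inf_{f\in\mathcal H_K}\{\|f-f_\rho\|_\rho^2+\mu\|f\|_K^2\}\le\mu^\beta\qquad\text{for all }\mu>0.$$

For $r=\infty$ the moment condition is $|y|\le1$.

Other constants in these conditions can be removed by rescaling $y$ and $K$. The marginal is arbitrary.

**Definition 2.** Let $\mathcal N(\eta)$ be the covering number of $B_1$ at radius $\eta$ in the uniform norm. The kernel has polynomial complexity with parameter $0<p<1$ if

$$\log\mathcal N(\eta)\le c_p\eta^{-2p}\qquad\text{for all }\eta>0.\tag{2}$$

The Sobolev space $H^\sigma([0,1]^D)$, $\sigma>D/2$, satisfies (2) with $p=D/(2\sigma)$ [4]. We assume (2) everywhere except in Corollary 1.

Let $\pi$ be the projection of values onto $[-1,1]$, and put $\operatorname{err}(f)=\|\pi(f)-f_\rho\|_\rho^2\le4$. We study

$$\mathcal R_m(q,r)=\inf_{\lambda>0}\ \sup_{\rho\in\mathcal P_r}\mathbf E\operatorname{err}(f_{\mathbf z,q}).$$

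Minimizers of (1) exist and lie in the span of the functions $K_{x_i}=K(x_i,\cdot)$. They need not be unique for $q<1$, and our results hold for every measurable choice. A nonzero minimizer satisfies the first-order condition

$$f_{\mathbf z,q}=\sum_i\alpha_iK_{x_i},\qquad m\mu\alpha_i=y_i-f_{\mathbf z,q}(x_i),\qquad \mu=\tfrac q2\lambda\|f_{\mathbf z,q}\|_K^{q-2}.\tag{3}$$

Its vector of sample values is therefore $H_\mu y$, where $H_\mu=\mathbb K(\mathbb K+m\mu I)^{-1}$ and $\mathbb K=(K(x_i,x_l))_{i,l}$.

The rates are expressed through

$$k=\frac r2,\qquad \nu=\Big(\frac2q-1\Big)_+,\qquad v=p\nu,\qquad u=\frac p\beta+v,$$

$$\Psi(t)=\frac{u+t}{1+(k-1)t},\qquad \gamma=\max\Big\{1-p,\ \frac1k,\ \frac vk\Big\},$$

$$A_0=1+\frac p\beta,\qquad A_1=\max\{A_0,u\},\qquad A=\max\{A_1,\Psi(\gamma)\}.$$

For $4\le r<\infty$ we have $\Psi(\gamma)\le(u+\gamma)/(1+\gamma)<A_1$, so $A=A_1$. For $r=\infty$ we define $A=A_1$.

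Throughout, $m$ is sufficiently large. The positive constants $c,C$ do not depend on $m$, $\lambda$ or $\rho$.

## 3. Regularization error and error decomposition

Fix $0<\varepsilon\le1$ and $\theta\ge1$, and set

$$R^2=\varepsilon^{1-1/\beta},\qquad\lambda=\theta\varepsilon R^{-q},\qquad w_j=2^j\varepsilon,\qquad\mu_j=2^{-j\nu}\varepsilon^{1/\beta}.\tag{4}$$

Let $f_0$ attain $\mathcal D_2(\mu_0)$. Then $\|f_0-f_\rho\|_\rho^2\le\varepsilon$ and $\|f_0\|_K\le R$. Define

$$\widehat{\mathcal D}=\|f_0-f_\rho\|_m^2+\theta\varepsilon,\qquad W=\|f_{\mathbf z,q}-f_\rho\|_m^2+\lambda\|f_{\mathbf z,q}\|_K^q.$$

The regularization error satisfies $\mathbf E\widehat{\mathcal D}\le2\theta\varepsilon$. The sample error is measured by

$$G(\mu)=\sup_{g\ne0}\frac{\langle\xi,g\rangle_m^2}{\|g\|_m^2+\mu\|g\|_K^2}=\frac1m\xi^{\mathsf T}H_\mu\xi,\tag{5}$$

which is nonincreasing in $\mu$. The next lemma is a form of the usual peeling argument [14].

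**Lemma 1.** *There is $c_q>0$ with the following property. If $W>2\widehat{\mathcal D}$, and $j\ge1$ is defined by $\theta w_j\le W<2\theta w_j$, then $G(\theta\mu_j)\ge c_qW$.*

*Proof.* Put $g=f_{\mathbf z,q}-f_0$. Comparing $f_{\mathbf z,q}$ with $f_0$ in (1) gives $W\le\widehat{\mathcal D}+2\langle\xi,g\rangle_m$, so $\langle\xi,g\rangle_m\ge W/4$. Moreover,

$$\|g\|_m^2\le2W+2\widehat{\mathcal D}\le3W,\qquad\|g\|_K\le2^{1+(j+1)/q}R.$$

Since $2/q\le1+\nu$, we get $\theta\mu_j\|g\|_K^2\le4^{1+1/q}W$. Insert this $g$ in (5). ■

## 4. Upper bounds for the generalization error

We first pass from the empirical norm to the generalization error.

**Lemma 2.** *There is a random variable $Z\ge0$ with $\mathbf EZ\le C/m$ such that, for all $f\in\mathcal H_K$,*

$$\operatorname{err}(f)\le8\|f-f_\rho\|_m^2+C\big(\|f\|_K^{2p}/m\big)^{1/(1+p)}+Z.$$

*Proof.* For $n\ge1$ let $\eta_n=\sqrt{n/m}$ and $R_n=\eta_nn^{1/(2p)}$. By (2), $B_{R_n}$ has an $\eta_n$-net $F_n$ with at most $e^{c_pn}$ elements. Every random variable $V\in[0,4]$ satisfies $\mathbf Ee^{-V/4}\le e^{-\mathbf EV/8}$. Markov's inequality and a union bound therefore show that

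$$Z_0=\sup_{n\ge1,\ \phi\in F_n}\Big(\operatorname{err}(\phi)-2\|\pi(\phi)-f_\rho\|_m^2-\frac{8(c_p+1)n}m\Big)_+$$

satisfies $\operatorname{Prob}\{Z_0>x\}\le e^{-mx/8}$.

Given $f$, take the least $n$ with $\|f\|_K\le R_n$, and take $\phi\in F_n$ within $\eta_n$ of $f$. Two triangle inequalities give

$$\operatorname{err}(f)\le8\|f-f_\rho\|_m^2+Cn/m+2Z_0.$$

Finally, $(n-1)/m\le(\|f\|_K^{2p}/m)^{1/(1+p)}$. ■

Let $h_i(\mu)\in[0,1]$ be the diagonal entries of $H_\mu$. Condition (2) applies to every subsample, so it controls more than their sum.

**Lemma 3.** *Put $d=\mu^{-p}/m$. For all inputs, $\operatorname{tr}H_\mu\le C_1m\min\{1,d\}$. If $t\ge\max\{1-p,1/k\}$, excluding the case $t=1-p=1/k$, then*

$$\sum_ih_i(\mu)^k\le Cm\min\{1,d\}^{1/t}.$$

*Proof.* Let $S$ be a set of $n$ indices, and let $\kappa_1\ge\kappa_2\ge\cdots$ be the eigenvalues of $\mathbb K_{SS}/n$. In the empirical norm on $S$, the restriction of $B_1$ contains a $j$-dimensional ball of radius $\sqrt{\kappa_j}$. If $\kappa_j>0$, comparing volumes gives $\mathcal N(\sqrt{\kappa_j}/2)\ge2^j$. Hence $\kappa_j\le Cj^{-1/p}$.

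By (5), applied to a coordinate vector,

$$h_i(\mu)=\sup_{g\ne0}\frac{g(x_i)^2}{\sum_lg(x_l)^2+m\mu\|g\|_K^2}.$$

Deleting the terms $l\notin S$ increases this quantity. Therefore

$$\sum_{i\in S}h_i(\mu)\le\sum_j\frac{\kappa_j}{\kappa_j+m\mu/n}\le C(m\mu/n)^{-p}.$$

Taking $n=m$ gives the trace bound. Taking the $n$ largest entries shows that the $n$th largest is at most $\min\{1,Cd(m/n)^{1-p}\}$.

For the second bound we may assume $d<1$. If $t>1-p$, use $h_i^k\le h_i^{1/t}$ and $\sum_{n\le m}(m/n)^{(1-p)/t}\le Cm$. If $t=1-p>1/k$, the sum is at most

$$\int_0^\infty\min\{1,Cd(m/x)^t\}^k\,dx\le Cmd^{1/t}.\qquad■$$

We also need a Fuk–Nagaev inequality. Such inequalities were applied to the quadratic penalty in [11].

**Lemma 4** (Einmahl and Li [5], Theorem 4 of the arXiv version). *Let $Z_i$ be independent centred random vectors in $\mathbb R^m$ with finite moments of order $r>2$. Put $\Lambda=\sup_{|b|\le1}\sum_i\mathbf E(b^{\mathsf T}Z_i)^2$. For $x>0$,*

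$$\operatorname{Prob}\Big\{\Big|\sum_iZ_i\Big|\ge2\mathbf E\Big|\sum_iZ_i\Big|+x\Big\}\le e^{-x^2/(3\Lambda)}+C_rx^{-r}\sum_i\mathbf E|Z_i|^r,$$

*where $C_r$ depends only on $r$.*

**Proposition 1.** *Let $\rho\in\mathcal P_r$ with $r<\infty$, and let $d,t$ be as in Lemma 3. Then $\mathbf EG(\mu)\le C_1\min\{1,d\}$. For $w\ge16C_1\min\{1,d\}$,*

$$\operatorname{Prob}\{G(\mu)\ge w\}\le e^{-mw/12}+Cm^{1-k}w^{-k}\min\{1,d\}^{1/t}.$$

*Proof.* Condition on the inputs and put $Z_i=\xi_iH_\mu^{1/2}e_i$, where $e_i$ is the $i$th coordinate vector. Then $|\sum_iZ_i|^2=mG(\mu)$ has mean at most $\operatorname{tr}H_\mu$. Also $\Lambda\le1$ and $\mathbf E|Z_i|^r\le2^rh_i(\mu)^k$. Use Lemma 4 with $x=\sqrt{mw}/2$ if $r>2$, and Markov's inequality if $r=2$. Then apply Lemma 3. ■

Call the parameters *borderline* if $q<2$, $r<4$, $\Psi(\gamma)=A$, and at least two of the three numbers defining $\gamma$ equal $\gamma$.

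**Theorem 1.** *Let $q>0$ and $2\le r\le\infty$. If the parameters are not borderline, then*

$$\mathcal R_m(q,r)\le Cm^{-1/A}.$$

*If they are borderline, the bound holds with any larger number in place of $A$.*

*Proof.* Since $\mathcal P_r\subset\mathcal P_4$ for $r>4$, we may assume $r\le4$. Let $\bar A$ be $A$, or the chosen larger number in the borderline case. In (4), take $\theta=1$ and $\varepsilon=(L/m)^{1/\bar A}$, where $L\ge1$ is a large constant.

*Step 1: reduction to $W$.* Put

$$d(w)=\varepsilon^{-u}w^v/m=\varepsilon^{\bar A-u}w^v/L,$$

so that $\mu_j^{-p}/m=d(w_j)$. We have

$$d(w)\le w/L\qquad(\varepsilon\le w\le1).\tag{6}$$

Indeed, $d(w)/w$ is monotone, and the endpoint inequalities follow from $\bar A\ge A_0$ and $\bar A\ge u$.

If $W\le w$ with $w\in[\varepsilon,1]$, then $\|f_{\mathbf z,q}\|_K\le R(w/\varepsilon)^{1/q}$. This gives $\|f_{\mathbf z,q}\|_K^{2p}/m\le w^pd(w)\le w^{1+p}$. By Lemma 2,

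$$\operatorname{err}(f_{\mathbf z,q})\le C\min\{1,W\}+C\varepsilon+Z.\tag{7}$$

This step is valid for all $\theta\ge1$, $L\ge1$ and $\bar A\ge A_1$.

If $q\ge2$, all $\mu_j$ equal $\mu_0$, and Lemma 1 gives $W\le2\widehat{\mathcal D}+G(\mu_0)/c_q$. The mean of this bound is at most $C\varepsilon$, as required. From now on let $q<2$.

*Step 2: choice of $t$.* Write $\chi=1-k+v/t$. At $t=\gamma$ we have $t<1$ or $\chi>0$, because $\gamma\ge1$ forces $k=1$ or $\gamma=v/k$.

If the maximum defining $\gamma$ is attained once, take $t=\gamma$. Otherwise $\Psi(\gamma)<\bar A$, and we take $t$ slightly larger than $\gamma$. In both cases we can ensure that $\Psi(t)\le\bar A$, and that $t<1$ or $\chi>0$. The inequality $\Psi(t)\le\bar A$ means $(k-1)\bar A+(\bar A-u)/t\ge1$. Hence

$$m^{1-k}d(1)^{1/t}\le\varepsilon.\tag{8}$$

For large $L$ we have $c_qw_j\ge16C_1\min\{1,d(w_j)\}$ for every $j$. This follows from (6) when $w_j\le1$, is trivial when $w_j\ge16C_1/c_q$, and follows from $d(w_j)\le w_j^v/L$ in between. Lemma 1, Proposition 1 and the bound $\sum_jw_je^{-cmw_j}\le C/m$ now give

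$$\mathbf E\min\{1,W\}\le C\varepsilon+C\sum_{j\ge1}T_j,$$

where

$$T_j=\min\{1,w_j\}\,m^{1-k}w_j^{-k}\min\{1,d(w_j)\}^{1/t}.$$

*Step 3: the terms with $w_j\le1$.* Here $T_j\le m^{1-k}d(1)^{1/t}w_j^\chi$. If $\chi>0$, their sum is at most $C\varepsilon$ by (8). If $\chi\le0$, then $k>1$ and $t<1$, and

$$T_j\le(m\varepsilon)^{1-k}d(\varepsilon)^{1/t}\le(m\varepsilon)^{1-k}\varepsilon.$$

There are $O(\log m)$ such terms, and $m\varepsilon$ grows like a power of $m$. The sum is again at most $C\varepsilon$.

*Step 4: the terms with $w_j>1$.* By (8), $T_j\le\varepsilon w_j^{v/t-k}$. This suffices when $t>v/k$.

The remaining case is $t=v/k>\max\{1-p,1/k\}$. For these terms, apply Proposition 1 with a number $t'$ strictly between $\max\{1-p,1/k\}$ and $t$. Since $w_j^{-k}=(d(1)/d(w_j))^{1/t}$, the resulting terms are at most

$$\varepsilon\,d(w_j)^{-1/t}\min\{1,d(w_j)\}^{1/t'}.$$

The numbers $d(w_j)$ form a geometric progression with ratio $2^v>1$, so the sum is at most $C\varepsilon$. Taking expectations in (7) finishes the proof. ■

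The term $\Psi(\gamma)$ disappears when $\lambda$ is chosen from data.

**Theorem 2.** *Take $\varepsilon=m^{-1/A_1}$ and $\theta=2^l$, $0\le l\le\log_2m$, in (4). Among the resulting functions $\pi(f_{\mathbf z,q})$, select one with least empirical error on a second sample of size $m$. Uniformly over $\mathcal P_2$, its expected error is at most $Cm^{-1/A_1}$ if $v\ne1$, and at most $Cm^{-1/A_1}\log m$ if $v=1$.*

*Proof.* Let $J$ be the least integer $l\ge0$ such that $G(2^l\mu_j)<c_q2^lw_j$ for all $j\ge1$. By Markov's inequality,

$$\operatorname{Prob}\{J>l\}\le C2^{-l}\sum_{j\ge1}\frac{\min\{1,2^{-lp}d(w_j)\}}{w_j}.$$

If $v<1$, then $d(w_j)/w_j=2^{-j(1-v)}$, and the sum is at most $C2^{-lp}$. If $v\ge1$, then $d(w)=w^v$. The sum is then at most $C2^{-lp/v}$ for $v>1$ and $C2^{-lp}(l+\log m)$ for $v=1$. Thus $\mathbf E2^J\le C$, with an extra factor $\log m$ when $v=1$.

Let $E_l$ be the error of candidate $l$. For $l=J$, Lemma 1 gives $W\le2\widehat{\mathcal D}$. By (7),

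$$\min_lE_l\le C(\|f_0-f_\rho\|_m^2+2^J\varepsilon)+Z.$$

This also holds when $J>\log_2m$, because then $2^J\varepsilon\ge1$.

Let $\widehat E_l$ be the validation error of candidate $l$ minus that of $f_\rho$. Given $\mathbf z$, it has mean $E_l$ and variance at most $8E_l/m$. Put $V_l=(\widehat E_l-E_l)^2/(2E_l)$, with $V_l=0$ if $E_l=0$. Then $|\widehat E_l-E_l|\le E_l/2+V_l$ and $\mathbf EV_l\le4/m$. The selected candidate has error at most $3\min_lE_l+4\sum_lV_l$, and $(\log m)/m\le C\varepsilon$. ■

The same arguments cover the setting of [16], which includes the Gaussian kernel.

**Corollary 1.** *Suppose $\log\mathcal N(\eta)\le c_s(\log(1/\eta))^s$ for $0<\eta\le1/e$, where $s\ge1$. Then $\mathcal R_m(q,2)\le C(\log m)^s/m$ for every $q>0$ and $0<\beta\le1$.*

*Proof.* Take $\varepsilon=1/m$ and $\theta=1$. In the proof of Lemma 2 use $R_n=\eta_n\exp(n^{1/s})$. The complexity term becomes $Cm^{-1}\log^s(e+\sqrt m\|f\|_K)$, which is $O((\log m)^s/m)$ for $f=f_{\mathbf z,q}$ when $W\le1$. It remains to bound $\mathbf E\min\{1,W\}$.

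The volume argument of Lemma 3 gives $\kappa_j\le C\exp(-cj^{1/s})$. Hence $\mathbf EG(\mu_*)\le C(\log m)^s/m$ for $\mu_*=m^{-1/\beta-2\nu}$. If $2\widehat{\mathcal D}<W\le m$, Lemma 1 gives $W\le G(\mu_*)/c_q$. If $W>\max\{2\widehat{\mathcal D},m\}$, it gives $\|\xi\|_m^2\ge c_qm$, an event of probability at most $C/m$. ■

Nearly parametric rates for such kernels are known under other assumptions; see, for example, [9]. Corollary 1 shows that the rate $m^{-\beta}$ in [16] is not optimal when $\beta<1$. The lower bound there needs a set of regression functions with polynomial metric entropy. However, every admissible $f_\rho$ lies within $L^2(\rho_X)$-distance $\eta$ of $B_{\eta^{1-1/\beta}}$, so the admissible set has only polylogarithmic entropy.

## 5. Lower bounds for the learning rate

**Definition 3.** The kernel has the *interpolation property* if there is a constant $c_I$ and, for each $N$, a set $X_N$ of $N$ points such that every $b\in\mathbb R^{X_N}$ is the restriction of some $g\in\mathcal H_K$ with

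$$\|g\|_\infty\le\max_x|b_x|,\qquad\|g\|_K\le c_IN^{1/(2p)-1/2}|b|.$$

The Sobolev spaces above have this property: use disjointly supported bumps of width proportional to $N^{-1/D}$. In this section $K$ satisfies (2) and has the interpolation property.

Put $\tau=\lambda^{2/q}$ and $\Delta(f)=2\langle y,f\rangle_m-\|f\|_m^2$. Then (1) amounts to maximizing $\Delta(f)-(\tau\|f\|_K^2)^{q/2}$.

For small $a>0$, let $N(a)=\lfloor(c_I^{-1}a^{-1/\beta})^{2p}\rfloor$. For $\omega\in\{\pm1\}^{N(a)}$, let $g_\omega$ be the interpolant of $a\omega$ given by Definition 3. Then $\|g_\omega\|_\infty\le a$ and $\|g_\omega\|_K\le a^{1-1/\beta}$. If $f_\rho=g_\omega$, then for every marginal

$$\mathcal D_2(\mu)\le\min\{a^2,\mu a^{2-2/\beta}\}\le\mu^\beta.$$

**Lemma 5.** *Let $N=N(a)$ and $T=ca^{1-1/\beta}$ with $c$ small. There is $g=g_\omega$ such that*

$$\frac1N\sum_{x\in X_N}(\pi(f)(x)-g(x))^2\ge\frac{a^2}{16}\qquad\text{for all }f\in B_T.$$

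*Consequently, there is $C_2$ such that, for $q<2$ and $\tau^p\ge C_2a^{2u}$, some $\rho\in\mathcal P_\infty$ gives $\operatorname{err}(f_{\mathbf z,q})\ge a^2/16$ almost surely.*

*Proof.* By (2), $B_T$ has an $a/4$-net with fewer than $e^{N/8}$ elements. Choose $\omega$ uniformly at random. For a fixed net element $\phi$, Hoeffding's inequality shows that $\omega_x\phi(x)\le0$ at more than $N/4$ points, except with probability at most $e^{-N/8}$. So some $\omega$ has this property for the whole net. Each $\pi(\phi)$ is then at root mean square distance at least $a/2$ from $g_\omega$, and the first claim follows.

For the second, take $\rho_X$ uniform on $X_N$ and $y=g(x)$. Comparison with zero gives $\lambda\|f_{\mathbf z,q}\|_K^q\le a^2$. Thus $f_{\mathbf z,q}\in B_T$ whenever $\tau\ge a^{4/q}T^{-2}$, which is the stated condition. ■

Part (a) of the next theorem is the familiar minimax bound (compare [2,12]). Part (b) concerns the whole regularization path.

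**Theorem 3.** (a) *Every estimator has worst-case expected error at least $cm^{-1/A_0}$ over $\mathcal P_\infty$.*

(b) *Let $q<2p/(1+p)$. For every large $m$ there is $\rho\in\mathcal P_\infty$ such that, with probability at least $3/4$, all minimizers of (1) for all $\lambda>0$ have error at least $cm^{-1/u}$.*

*Proof.* (a) Take $a^2=m^{-1/A_0}$, let $\rho_X$ be uniform on $X_{N(a)}$, and let $y\in\{\pm1\}$ have conditional mean $g_\omega$. Sample laws whose sign vectors differ in one place have Kullback–Leibler divergence at most $4ma^2/N(a)\le C$. Assouad's lemma [13, Theorem 2.12] gives expected error at least $ca^2$.

(b) Take $a^2=\delta m^{-1/u}$, with $\delta>0$ to be chosen, and take $g$ from Lemma 5. Since $u>p/\beta$, we have $N=N(a)\le m$ for large $m$. Let $\rho_X$ be the average of the uniform distributions on $X_N$ and $X_m$. Let $y=g(x)+\xi$, where $\xi=\pm1/2$ is a fair sign if $x\in X_m$ and $\xi=0$ otherwise. Write $\hat\rho$ for the empirical marginal, and consider the events

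$$Q:=\frac1m\sum_{x\in X_m}\Big|\sum_{i:x_i=x}\xi_i\Big|\ge\frac18,\qquad\sum_x\frac{\hat\rho(x)^2}{\rho_X(x)}\le30,$$

$$G(\mu)\le C\mu^{-p}/m\quad\text{for all }0<\mu\le1.$$

We have $\mathbf EQ\ge(1-e^{-1/2})/2>1/6$, and one observation changes $Q$ by at most $1/m$. So the first event has probability tending to one by McDiarmid's inequality. The sum in the second event has mean at most $3$, so that event has probability at least $9/10$. Given the inputs, $mG(\mu)$ has mean and variance at most $\operatorname{tr}H_\mu\le C_1\mu^{-p}$. Chebyshev's inequality at $\mu=2^{-j}$, a union bound and monotonicity give the third event probability at least $9/10$ for large $C$.

Assume all three events hold. Suppose that a minimizer $f$, for some $\lambda$, has $\operatorname{err}(f)<a^2/32$. Then $\|f\|_K>T$ by Lemma 5, and $\|\pi(f)\|_\rho\le2a$. Since $|y_i|\le1$, the second event and the Cauchy–Schwarz inequality give

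$$\Delta(f)\le\Delta(\pi(f))\le2\sqrt{30}\,\|\pi(f)\|_\rho\le22a.$$

Let $f_1$ interpolate on $X_m$ the signs of the sums in $Q$. Then $\|f_1\|_K\le c_Im^{1/(2p)}$ and $\langle y,f_1\rangle_m\ge Q-a\ge1/16$, so $\Delta(f_1/16)\ge1/256$. Comparing $f$ with $f_1/16$ yields $\lambda\ge cm^{-q/(2p)}$.

By (5), $\Delta(f)\le2a^2+2G(\mu)+\mu\|f\|_K^2/2$ for every $\mu>0$. Choose $\mu=(m\|f\|_K^2)^{-1/(1+p)}\le1$, and put $\zeta=m^{-1/(2p)}\|f\|_K$. Comparing $f$ with zero gives

$$c\zeta^q\le\lambda\|f\|_K^q\le\Delta(f)\le\min\{22a,\ 2a^2+C\zeta^{2p/(1+p)}\}.$$

The first bound makes $\zeta$ small. Since $q<2p/(1+p)$, the second then gives $\zeta^q\le Ca^2$. Together with $\|f\|_K>T$, this implies $a^{2u}\ge c/m$, with $c$ independent of $\delta$. For small $\delta$ this is a contradiction. ■

Next we show that one large output can make the algorithm fit the noise at a fixed fraction of the other sample points.

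**Lemma 6.** *Let $q<2$ and $r<\infty$. There is $c_0>0$ such that, if $w\ge5$ and $\tau^pm\le c_0w^v$, then some $\rho\in\mathcal P_r$ gives*

$$\mathbf E\operatorname{err}(f_{\mathbf z,q})\ge cm^{1-k}w^{-k}.$$

*Proof.* Let $\eta$ be a small absolute constant, $N=\lceil m/\eta^2\rceil$ and $Y=\sqrt{mw}$. Let $x$ be uniform on $X_N$. Let $y$ be symmetric and independent of $x$, with $|y|=Y$ with probability $Y^{-r}/2$ and $|y|=1/2$ otherwise. Then $f_\rho=0$ and $\rho\in\mathcal P_r$.

With probability at least $mY^{-r}/4=m^{1-k}w^{-k}/4$, exactly one output is large. Condition on this, say with $|y_1|=Y$. It suffices to show that the conditional expected error is at least $c$.

Take $\mu_*=Cm^{-1/p}$ with $C$ large. With probability at least $1/2$, the input $x_1$ is not repeated, at most $\eta m$ indices have repeated inputs, and $h_1(\mu_*)\le1/16$. This follows from Markov's inequality, since each input is repeated with probability at most $\eta^2$ and $\mathbf Eh_1(\mu_*)\le C_1\mu_*^{-p}/m$. Fix such inputs.

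Interpolate $y_1$ at $x_1$ and zero on the rest of $X_N$. This function has $\Delta=w$ and squared norm at most $Cwm^{1/p}$. For small $c_0$ its penalty is at most $w/2$, so $\Delta(f_{\mathbf z,q})\ge w/2$. Thus (3) applies, and

$$w/2\le\Delta(f_{\mathbf z,q})\le\frac2my^{\mathsf T}H_\mu y\le4wh_1(\mu)+1.$$

Since $w\ge5$, this forces $\mu<\mu_*$.

Consider sets $S\subset\{2,\dots,m\}$ of indices with unrepeated inputs and $\#S\ge(1-3\eta)m$. The least squared norm of an interpolant of $b$ on these inputs is $b^{\mathsf T}\mathbb K_{SS}^{-1}b$. Definition 3 therefore gives $\|\mathbb K_{SS}^{-1}\|\le c_I^2N^{1/p-1}$.

Let $V_S$ be the range of $\mathbb K_{SS}^{-1}\mathbb K_{SS^c}$, which has dimension at most $3\eta m$. Hoeffding's inequality on a $1/2$-net of its unit sphere gives

$$\operatorname{Prob}\{\operatorname{dist}(y_S,V_S)\le|y_S|/2\}\le5^{3\eta m}e^{-3\#S/32}.$$

There are at most $(e/(3\eta))^{3\eta m}$ such sets. For small $\eta$, with probability tending to one, none of these events occurs. Assume this is so.

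Write $f_S=(f_{\mathbf z,q}(x_i))_{i\in S}$. By (3), $y_S-(I+m\mu\mathbb K_{SS}^{-1})f_S\in V_S$. Since $\mu<\mu_*$, we get $\operatorname{dist}(y_S,V_S)\le C|f_S|$. Hence $|f_S|\ge c\sqrt{\#S}$ for every such $S$.

It follows that $|f_{\mathbf z,q}|\ge c/2$ at no fewer than $\eta m$ distinct inputs. Otherwise the remaining unrepeated indices $i\ge2$ would form a set $S$ violating the last inequality. As $N\le Cm$, the error is bounded below by a constant. ■

The other two terms of $\gamma$ arise when the effect of a large output is spread over the input space. We construct one kernel exhibiting both.

**Lemma 7.** *In $\ell_2=\bigoplus_{N=2,4,8,\dots}\mathbb R^N$, put $s_N=N^{1/2-1/(2p)}$. Let $X$ consist of $0$, the points $s_Ne_j$ of every block, and, when $N$ is a power of $4$, the segments from $0$ to $s_NU_N^{\mathsf T}e_l$, $1\le l\le N$. Here $U_N$ is an orthogonal Hadamard matrix, with entries $\pm N^{-1/2}$. Then $K(x,x')=\langle x,x'\rangle$ satisfies (2) and has the interpolation property.*

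*Proof.* The set $X$ is compact because $s_N\to0$. A function $f\in\mathcal H_K$ is determined by the vectors $b_N=(f(s_Ne_j))_j$, and $\|f\|_K^2=\sum_N|b_N|^2/s_N^2$. Set $U_N=I$ if $N$ is not a power of $4$. Then $\|f\|_\infty$ is the largest absolute coordinate of the two sequences $(b_N)$ and $(U_Nb_N)$.

For interpolation at $n$ points, use a block of size between $n$ and $4n$ that is not a power of $4$, and set all unused coordinates to zero.

The covering bound is a classical estimate for diagonal operators [3]; here is a direct proof. Number the coordinates of block $N$ by $N,\dots,2N-1$. For $f\in B_1$, round either sequence towards zero to multiples $\eta l_n$ of $\eta$. With $J=\eta^{-2p}$, we have

$$\sum_n\Big(\frac n{2J}\Big)^{1/p-1}l_n^2\le J.$$

Put $\vartheta(x)=\sum_{l\in\mathbb Z}e^{-xl^2}$. The logarithm of the number of such integer sequences is at most

$$J+\sum_n\log\vartheta\Big(\Big(\frac n{2J}\Big)^{1/p-1}\Big)\le J+2J\int_0^\infty\log\vartheta(x^{1/p-1})\,dx\le CJ.$$

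Functions with the same pair of rounded sequences differ uniformly by at most $2\eta$. This proves (2). ■

**Lemma 8.** *Consider the kernel of Lemma 7, and let $r<\infty$. Let $N\ge4$ be a power of $4$ with $N\le m/(\log m)^2$, and let $N\le n\le m$. If $\tau^p(m/n)^pN\le c_0$ for a small constant $c_0$, then some $\rho\in\mathcal P_r$ gives*

$$\mathbf E\operatorname{err}(f_{\mathbf z,q})\ge cn\Big(\frac N{nm}\Big)^k.$$

*Proof.* Put $\ell=n/N$ and $Y=\sqrt{\ell m}$. Give mass $n/(2mN)$ to each point $P_j=s_Ne_j$, mass $1/(2N)$ to each point $P_l'=\sqrt{n/m}\,s_NU_N^{\mathsf T}e_l$, and the remaining mass to $0$. At $P_j$, let $y=\pm Y$ with probability $Y^{-r}/2$ each. In all other cases let $y=0$. Then $f_\rho=0$ and $\rho\in\mathcal P_r$.

Suppose a given observation has a nonzero output, at $P_j$. By Markov's and Chernoff's inequalities, with probability at least $1/2$ the other observations satisfy three conditions:

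- all their outputs are zero;
- they hit $P_j$ at most $2\ell$ times;
- they hit every $P_l'$ between $0.4m/N$ and $0.6m/N$ times.

Summing over the given observation, this configuration has probability at least $nY^{-r}/4$. We show that it forces constant error. By symmetry, let the nonzero output be $+Y$.

Only block $N$ is involved. With $b=(f(P_i))_i$, we have

$$m\Delta(f)=2Yb_j-b^{\mathsf T}\Sigma b,\qquad\Sigma=\operatorname{diag}(n_i)+\tfrac\ell2I+F,\qquad\|F\|\le\ell/10,$$

where $n_i$ counts the observations at $P_i$. In particular, $\Sigma_{jj}\le4\ell$.

The choice $b=Ye_j/(4\ell)$ has $\Delta\ge1/4$ and squared norm $mN^{1/p}/(16n)$ in $\mathcal H_K$. For small $c_0$ its penalty is at most $1/8$. So the vector $b$ of the minimizer has $\Delta\ge1/8$, and hence $b_j\ge m/(16Y)$.

By (3), $(\Sigma+m\mu s_N^{-2}I)b=Ye_j$. The coordinates other than $j$ show that $b'=b-b_je_j$ satisfies $|b'|\le2|Fb|/\ell\le|b|/5$. Thus $|b'|\le b_j/4$. At most $N/4$ coordinates of $U_Nb'$ can therefore exceed $b_j/(2\sqrt N)$ in absolute value. At all other indices $l$,

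$$|f_{\mathbf z,q}(P_l')|=\sqrt{\frac nm}\,|(U_Nb)_l|\ge\sqrt{\frac nm}\,\frac{b_j}{2\sqrt N}\ge\frac1{32}.$$

These points carry mass at least $3/8$. ■

**Theorem 4.** *Let $q>0$ and $2\le r<\infty$. Every kernel satisfying (2) and the interpolation property has*

$$\mathcal R_m(q,r)\ge cm^{-1/\max\{A_1,\Psi(v/k)\}}.$$

*The kernel of Lemma 7 has $\mathcal R_m(q,r)\ge cm^{-1/A}$.*

*Proof.* We have $u>A_0$ exactly when $q<2p/(1+p)$. So Theorem 3 gives the bound $cm^{-1/A_1}$. It remains to treat $t\in\{v/k,1/k,1-p\}$ with $\Psi(t)>A_1$. This forces $q<2$, since otherwise $\Psi(t)\le u+1=A_0$.

Put $\varepsilon=m^{-1/\Psi(t)}$ and fix $\lambda$. If $\tau^p\ge C_2\varepsilon^u$, Lemma 5 gives error at least $\varepsilon/16$. Otherwise put $d=c_0\varepsilon^{-u}/(C_2m)$, with $c_0$ small enough for Lemmas 6 and 8. Then $d$ decays like a power of $m$, and

$$\tau^pmd\le c_0,\qquad m^{1-k}d^{1/t}\asymp\varepsilon.$$

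We distinguish three cases.

- If $t=v/k$, apply Lemma 6 with $w=d^{-1/v}$.
- If $t=1/k$, apply Lemma 8 with $n=m$ and $N$ the largest power of $4$ not exceeding $md$.
- If $t=1-p$, apply Lemma 8 with $n=N$ the largest power of $4$ not exceeding $md^{1/t}$.

In the last two cases $N\to\infty$, because $md\asymp\varepsilon^{-u}$ and $md^{1/t}\asymp\varepsilon m^k$, while $N/m$ decays like a power of $m$. In each case the hypothesis on $\tau$ follows from $\tau^pmd\le c_0$. The expected error is at least $cm^{1-k}d^{1/t}\ge c\varepsilon$. ■

**Corollary 2.** *For the kernel of Lemma 7, $\mathcal R_m(q,r)=m^{-1/A+o(1)}$ for all $q>0$ and $2\le r\le\infty$. Outside the borderline cases, $\mathcal R_m(q,r)\asymp m^{-1/A}$. The bound $\mathcal R_m(q,r)\le m^{-\beta/(\beta+p)+o(1)}$ holds for all kernels satisfying (2) if and only if*

$$q\ge\frac{2p}{p+v^*},\qquad v^*=1-\max\Big\{1-p,\frac2r\Big\}\Big(1-\frac{(r-2)(\beta+p)}{2\beta}\Big)_+,$$

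*where $v^*=1$ for $r=\infty$.*

*Proof.* The rates follow from Theorems 1, 3 and 4. Now $A=A_0$ if and only if $v\le1$ and, when $r<\infty$, $\Psi(\gamma)\le A_0$. For $v\le1$ we have $\gamma=\max\{1-p,2/r\}$, and the last inequality reads $v\le1-\gamma(1-(k-1)A_0)$. Together these conditions say $v\le v^*$. ■

For example, let $q=1$ and $r=2$. The worst-case rate is $m^{-\beta/(\beta+p+p\beta)}$. For the Sobolev space $H^\sigma([0,1]^D)$, Theorem 4 gives the lower bound $cm^{-\beta/(p+2p\beta)}$. This is polynomially slower than the minimax rate whenever $D/2<\sigma<D$.

## 6. Conclusions

Under polynomial complexity, the best worst-case exponent of (1) with a deterministic parameter is $1/A$. It is independent of $q$ exactly at and above a threshold. This threshold decreases from $2$ at $r=2$ to $2p/(1+p)$ at $r=2+2\beta/(\beta+p)$, and is constant afterwards. Validation lowers the threshold to $2p/(1+p)$ for every $r\ge2$, and no parameter choice lowers it further. Under logarithmic complexity, every $q>0$ gives a nearly parametric rate.

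Two points remain open. In the borderline cases we determine the exponent but not possible logarithmic factors. For Sobolev kernels our exponents match whenever $A=\max\{A_1,\Psi(v/k)\}$, and in particular for all $r\ge4$; in the remaining heavy-tailed cases their rate may be better than the worst case over kernels.
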